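# Enlarged inclusions of hypomonotone subdifferentials and the variation of martingales

Claude

*Autonomous unpublished manuscript*

**Abstract**

On the real line, a subdifferential that is monotone up to an error $\varepsilon|x-y|$ lies, on each compact interval, within $\varepsilon$ of the subdifferential of a convex function. We show that in every Banach space of dimension at least two no fixed multiple of $\varepsilon$ suffices, and we determine what holds instead. For a locally Lipschitz function $f$ whose Clarke subdifferential is monotone up to $\varepsilon\|x-y\|$, consider the inclusion

$$\partial f(x)\subset \partial g(x+N^{-1}\mathbb B)+\gamma\mathbb B^*\quad\text{for all }x\in\mathbb B,$$

where $g$ is convex, $N\geqslant2$, and $\mathbb B,\mathbb B^*$ are the unit balls of the space and its dual. In dimension at least two, the least $\gamma$ achievable for all such $f$ is comparable to $\varepsilon$ times the maximal variation of an $N$-step martingale in $\mathbb B$. The constants are absolute in infinite dimension and depend only on the dimension otherwise. The analogous result holds for every concave modulus of hypomonotonicity. When the two errors are required to be equal, their optimal order is $\varepsilon^{2/3}$ in Hilbert spaces of dimension at least two and $\varepsilon^{p/(2p-1)}$ in infinite-dimensional $L^p$ spaces with $2\leqslant p<\infty$. It is $\varepsilon^{1/2}$ exactly when the space is not superreflexive.

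## 1. *Introduction*

Let $f$ be a locally Lipschitz function on a real Banach space $X$, with Clarke subdifferential $\partial f$. Suppose that some convex function $g$ satisfies the enlarged inclusion

$$\partial f(x)\subset\partial g(x)+\gamma\mathbb B^*\quad\text{for all }x.\tag{1.1}$$

Then $\partial f$ is *$\varepsilon$-hypomonotone with power* 1 for $\varepsilon=2\gamma$, that is,

$$\langle x^*-y^*,x-y\rangle\geqslant-\varepsilon\|x-y\|\quad\text{for all }x^*\in\partial f(x),\ y^*\in\partial f(y).\tag{1.2}$$

Jourani, Thibault and Zagrodny [**10**, Theorem 4.1] studied such inclusions for essentially directionally smooth $f$ and continuous convex $g$. They proved that $f-g$ is $\gamma$-Lipschitz as soon as the two sides of (1.1) intersect on a dense set.

In [**10**, Remark 4.2] they asked which functions $f$ admit a convex $g$ with $\operatorname{gph}\partial f\subset T_\gamma(g)$. Here $T_\gamma(g)$ consists of the pairs $(w,w^*)$ such that $\langle x^*-w^*,x-w\rangle\geqslant-\gamma\|x-w\|$ for all $(x,x^*)\in\operatorname{gph}\partial g$. Since $\partial(g+\gamma\|\cdot-w\|)$ is maximal monotone, their condition is the same as (1.1); see also [**15**]. On the real line, Páles [**13**] gave an answer: the necessary condition (1.2) is also sufficient, with $\gamma$ of order $\varepsilon$.

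Our first observation is that this is peculiar to dimension one. In every space of dimension at least two there are 1-Lipschitz functions satisfying (1.2), with $\varepsilon$ arbitrarily small, for which (1.1) fails with $\gamma=1/6$ for every convex $g$ (Corollary 4.1). This leads to the question studied here, which we have not found in the literature. *If the base point may move by $\rho$, how large must the enlargement $\gamma$ be?* We thus replace (1.1) by

$$\partial f(x)\subset\partial g(x+\rho\mathbb B)+\gamma\mathbb B^*\quad\text{for all }x\in\mathbb B.\tag{1.3}$$

Let $\Gamma_\varepsilon(\rho)$ be the infimum of the $\gamma$ for which every $f$ satisfying (1.2) admits such a $g$. Our main result, Theorem 5.1, states that for $\dim X\geqslant2$ and $N\geqslant2$,

$$\Gamma_\varepsilon(1/N)\ \asymp\ \varepsilon\,\sup\sum_{k=1}^N\mathbb E\|M_k-M_{k-1}\|,\tag{1.4}$$

the supremum being taken over martingales with values in $\mathbb B$. The constants are absolute when $X$ is infinite-dimensional and depend only on $\dim X$ otherwise. We prove this for every concave modulus, which includes hypomonotonicity with any power in $[1,2]$. The lower estimate holds even if the two sides of (1.3) are only required to intersect on a dense set. As a consequence, the best Hölder exponent in (1.3) with $\rho=\gamma$ determines the infimum of the power types of uniformly convex renormings of $X$ (Theorem 5.2).

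The stability theory of convexity begun by Hyers and Ulam [**7**] treats constant errors and the uniform distance; see [**4**] for its infinite-dimensional aspects. Closer to our methods is the theorem of Cepedello Boiso [**2**]. It says that $X$ is superreflexive if and only if every Lipschitz function can be approximated, uniformly on bounded sets, by differences of convex functions that are bounded on bounded sets. Grelier and Raja [**6**] estimated the distance to such differences. These results concern function values and allow an arbitrarily large concave correction, whereas (1.4) gives the exact order of the correction that (1.2) makes necessary, at every scale.

Several of our tools have clear antecedents. The upper estimate uses an extremal function built from martingales, in the spirit of the renormings in [**6**, **11**, **14**]. Summing gains of convexity along a tree is the method of [**2**]. Our test functions were suggested by Zajíček's theorem [**16**] that the creases of a convex function lie on delta-convex hypersurfaces. The main new step is to attach a separate bent crease to each increment of a martingale. This forces a single convex function to be uniformly convex along all the increments at once, with no separation assumption on the values of the martingale.

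Section 2 contains the definitions and the test functions. The upper estimate is proved in Section 3 and the lower estimates in Section 4. Section 5 combines them and computes the rates.

## 2. *Preliminaries*

We write $\mathbb B$ and $\mathbb B^*$ for the closed unit balls of $X\neq\{0\}$ and $X^*$. The symbol $\partial$ denotes the Clarke subdifferential of a locally Lipschitz function, or the usual subdifferential of a convex one. Convex functions $g:X\to\mathbb R\cup\{+\infty\}$ are assumed proper and lower semicontinuous. For a set-valued mapping $T$ we put $T(A):=\bigcup_{x\in A}T(x)$.

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,+\infty[\,\to[0,+\infty[$ that is not identically zero. We do not require $\omega(0)=0$. We always put $\psi(t):=t\omega(t)$. The function $\omega$ is subadditive and $\omega(t)/t$ is nonincreasing, so

$$\psi(\lambda t)\leqslant\lambda^2\psi(t)\quad\text{for all }\lambda\geqslant1,\ t\geqslant0.\tag{2.1}$$

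**Definition 2.1.** The class $\mathcal H_\omega$ consists of the locally Lipschitz functions $f:X\to\mathbb R$ such that

$$\langle x^*-y^*,x-y\rangle\geqslant-\psi(\|x-y\|)\quad\text{for all }(x,x^*),(y,y^*)\in\operatorname{gph}\partial f.$$

For $\rho\geqslant0$, we denote by $\Gamma_\omega(\rho)$ the infimum of the numbers $\gamma\geqslant0$ such that every $f\in\mathcal H_\omega$ satisfies (1.3) for some convex $g$.

The constant modulus $\omega\equiv\varepsilon$ gives (1.2), and we then write $\mathcal H_\varepsilon$ and $\Gamma_\varepsilon$. The modulus $\varepsilon t^\alpha$, $0\leqslant\alpha\leqslant1$, gives hypomonotonicity with power $1+\alpha$; see [**9**] for its relation to paraconvexity. Clearly $\Gamma_\omega$ is nonincreasing and $\Gamma_{\varepsilon\omega}=\varepsilon\Gamma_\omega$.

**Definition 2.2.** For an integer $N\geqslant1$ we put

$$V_\omega(N):=\sup\sum_{k=1}^N\mathbb E\,\psi(\|M_k-M_{k-1}\|),$$

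where $(M_k)_{k=0}^N$ ranges over the $\mathbb B$-valued martingales on finite probability spaces.

For $\omega\equiv1$ this is a vector version of the maximal variation of Mertens and Zamir [**12**]. Note that $V_\omega$ is nondecreasing and $0<V_\omega(N)\leqslant N\psi(2)$.

We use the sum rule, the maximum rule and Lebourg's mean value theorem from [**3**, Section 2.3], together with two variational results in which $\eta,\rho>0$.

- *Ekeland's principle* [**5**]. If $F$ is lower semicontinuous on $\mathbb B$ and $F(x)\leqslant\inf_{\mathbb B}F+\eta<+\infty$, then some $y\in\mathbb B$ with $\|y-x\|\leqslant\rho$ minimizes $F+(\eta/\rho)\|\cdot-y\|$ over $\mathbb B$.
- *The Brøndsted–Rockafellar theorem* [**1**]. If $g$ is convex and $g\geqslant g(x)+\langle z^*,\cdot-x\rangle-\eta$, then there is $(y,y^*)\in\operatorname{gph}\partial g$ with $\|y-x\|\leqslant\rho$ and $\|y^*-z^*\|\leqslant\eta/\rho$.

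**Lemma 2.1.** *If $f\in\mathcal H_\omega$ and $x^*\in\partial f(x)$, then*

$$f(y)\geqslant f(x)+\langle x^*,y-x\rangle-\psi(\|y-x\|)\quad\text{for all }y\in X.\tag{2.2}$$

*Proof.* By Lebourg's theorem, $f(y)-f(x)=\langle z^*,y-x\rangle$ for some $z^*\in\partial f(x+t(y-x))$ with $0<t<1$. Hypomonotonicity gives $\langle z^*-x^*,y-x\rangle\geqslant-\|y-x\|\,\omega(t\|y-x\|)$, and $\omega$ is nondecreasing. □

Our test functions are built from the even convex function

$$\Psi(t):=\frac14\int_0^{|t|}\omega(s)\,ds.$$

Since $\omega$ is concave, nonnegative and nondecreasing,

$$\psi(t)/8\leqslant\Psi(t)\leqslant\psi(t)/4\quad\text{for all }t\geqslant0.\tag{2.3}$$

**Lemma 2.2.** *Let $f$ be the maximum of finitely many functions*

$$f_j(z)=\alpha_j+\langle a_j^*,z\rangle-\Psi(\langle\phi_j,z-c_j\rangle),$$

*where $\alpha_j\in\mathbb R$, $a_j^*\in X^*$, $\phi_j\in\mathbb B^*$ and $c_j\in X$. Then $f\in\mathcal H_\omega$. Every element of $\partial f_j(z)$ has the form $a_j^*+\lambda\phi_j$ with $|\lambda|\leqslant\frac14\omega(|\langle\phi_j,z-c_j\rangle|)$.*

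*Proof.* The last assertion follows from the definition of $\Psi$. Let $\sigma\in\partial\Psi(t)$ and $\sigma'\in\partial\Psi(t')$. Then $|\sigma-\sigma'|\leqslant\frac12\omega(|t-t'|)$. Indeed, this follows from the subadditivity of $\omega$ when $tt'>0$, and from its monotonicity otherwise. Hence

$$\Psi(t')\leqslant\Psi(t)+\sigma'(t'-t)\leqslant\Psi(t)+\sigma(t'-t)+\tfrac12\psi(|t'-t|).$$

So each $f_j$ satisfies (2.2) with $\psi/2$ in place of $\psi$. The same is true of $f$, because $\partial f(x)$ lies in the convex hull of the sets $\partial f_j(x)$ with $f_j(x)=f(x)$. Adding this inequality to the one with $x$ and $y$ exchanged gives $f\in\mathcal H_\omega$. □

**Remark 2.1.** For $X=\mathbb R$ one has $\Gamma_\omega(0)\leqslant\omega(2)$, by the argument of [**10**, Remark 4.2]. Indeed, $\sigma(t):=\sup\partial f([-1,t])$ is nondecreasing on $[-1,1]$ and lies within $\omega(2)$ of every element of $\partial f(t)$. Extend $\sigma$ by constants and take for $g$ a primitive.

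## 3. *Approximation by subdifferentials of convex functions*

In this section we fix $N\geqslant1$ and put $V:=V_\omega(N)$ and $\eta:=4V/N$. Besides (1.3), the next theorem gives the reverse inclusion and a version of Páles's decomposition that is valid in every Banach space.

**Theorem 3.1.** *For every $f\in\mathcal H_\omega$ there is a convex function $g$, finite on $\mathbb B$, with the following properties.*

(a) *$\partial f(x)\subset\partial g(x+N^{-1}\mathbb B)+8V\mathbb B^*$ for all $x\in\mathbb B$.*

(b) *$f=g+\ell+b$ on $\mathbb B$, where $\ell$ is concave and $4V$-Lipschitz, and $|b|\leqslant4V/N$.*

(c) *$\partial g(y)\subset\partial f(y+N^{-1}\mathbb B)+12V\mathbb B^*$ whenever $\|y\|<1-1/N$.*

The proof rests on a function that does not depend on $f$.

**Lemma 3.1.** *There are a function $v:\mathbb B\to\mathbb R$ and functionals $\xi_x\in4V\mathbb B^*$, $x\in\mathbb B$, such that*

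$$v(y)+\psi(\|y-x\|)\leqslant v(x)+\langle\xi_x,y-x\rangle+\eta\quad\text{for all }x,y\in\mathbb B.\tag{3.1}$$

*Moreover, there is a concave $4V$-Lipschitz function $\ell:X\to\mathbb R$ with $v\leqslant\ell\leqslant v+\eta$ on $\mathbb B$.*

*Proof.* For $x\in\mathbb B$ and $1\leqslant k\leqslant N$, let $u_k(x)$ be the supremum defining $V_\omega(k)$, restricted to martingales with $M_0=x$. Put $u_0:=0$, so that $0\leqslant u_k\leqslant V$ for all $k\leqslant N$. If $x=\sum_i\lambda_ix_i$ is a finite convex combination of points of $\mathbb B$, concatenation of martingales gives

$$\sum_i\lambda_i\big[\psi(\|x_i-x\|)+u_k(x_i)\big]\leqslant u_{k+1}(x).$$

Put $u:=N^{-1}\sum_{k=0}^{N-1}u_k$. Averaging over $k$, we obtain

$$\sum_i\lambda_i\big[\psi(\|x_i-x\|)+u(x_i)\big]\leqslant\frac1N\sum_{k=1}^Nu_k(x)\leqslant\min\{V,\ u(x)+V/N\}.\tag{3.2}$$

Fix $x\in\frac12\mathbb B$, and let $w$ be the least concave majorant on $\mathbb B$ of $u+\psi(\|\cdot-x\|)$. It is nonnegative and bounded, so it has a supergradient $\zeta_x\in X^*$ at the interior point $x$. By (3.2), $w(x)\leqslant\min\{V,u(x)+V/N\}$. For $\|z\|\leqslant1/2$ we therefore have $0\leqslant w(x+z)\leqslant V+\langle\zeta_x,z\rangle$, whence $\|\zeta_x\|\leqslant2V$. We also have

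$$u(y)+\psi(\|y-x\|)\leqslant w(y)\leqslant u(x)+V/N+\langle\zeta_x,y-x\rangle\quad\text{for all }y\in\mathbb B.$$

By (2.1), inequality (3.1) follows with $v(y):=4u(y/2)$ and $\xi_x:=2\zeta_{x/2}$. Finally, put

$$\ell(y):=\inf_{x\in\mathbb B}\big[v(x)+\langle\xi_x,y-x\rangle+\eta\big].$$

On $\mathbb B$, (3.1) gives $\ell\geqslant v$ and the choice $x=y$ gives $\ell\leqslant v+\eta$. As an infimum of $4V$-Lipschitz affine functions that is finite somewhere, $\ell$ is concave and $4V$-Lipschitz. □

*Proof of Theorem* 3.1. For $y\in X$ define

$$g(y):=\sup\big\{f(x)-v(x)-\eta+\langle x^*-\xi_x,y-x\rangle:\ x\in\mathbb B,\ x^*\in\partial f(x)\big\}.$$

By (2.2) and (3.1), each of these affine functions is at most $f-v$ on $\mathbb B$. Taking $x=y$ for the lower bound, we get

$$f-v-\eta\leqslant g\leqslant f-v\quad\text{on }\mathbb B.\tag{3.3}$$

In particular $g$ is proper, lower semicontinuous and convex.

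(a) Let $x\in\mathbb B$ and $x^*\in\partial f(x)$. The definition of $g$ and (3.3) give $g\geqslant g(x)+\langle x^*-\xi_x,\cdot-x\rangle-\eta$ on $X$. The Brøndsted–Rockafellar theorem provides $(y,y^*)\in\operatorname{gph}\partial g$ with $\|y-x\|\leqslant1/N$ and $\|y^*-x^*+\xi_x\|\leqslant N\eta=4V$. Thus $\|y^*-x^*\|\leqslant8V$.

(b) On $\mathbb B$, both $f-g$ and $\ell$ lie between $v$ and $v+\eta$. Hence $b:=f-g-\ell$ satisfies $|b|\leqslant\eta$.

(c) Let $y^*\in\partial g(y)$ and put $F:=f-\ell-y^*$. By (b), $F(y)\leqslant\inf_{\mathbb B}F+2\eta$. Ekeland's principle gives a point $x$ with $\|x-y\|\leqslant1/N$ that minimizes $F+8V\|\cdot-x\|$ over $\mathbb B$. Since $\|x\|<1$, the sum rule yields $y^*\in\partial f(x)+12V\mathbb B^*$. □

**Remark 3.1.** The proof of (a) uses only inequality (2.2) for $x,y\in\mathbb B$. So (a) also holds for proper extended real-valued functions, and for any presubdifferential in the sense of [**10**], provided that this inequality is satisfied.

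## 4. *Lower estimates for enlarged inclusions*

The lower estimates need only a weak form of (1.3), modelled on condition (4.2) of [**10**].

**Definition 4.1.** A mapping $T:X\rightrightarrows X^*$ is a *$(\rho,\gamma)$-match* for $f$ if

$$\partial f(x)\cap\big(T(x+\rho\mathbb B)+\gamma\mathbb B^*\big)\neq\emptyset$$

for all $x$ in some dense subset $Q$ of $\mathbb B$.

If (1.3) holds, then $\partial g$ is a monotone $(\rho,\gamma)$-match for $f$.

**Lemma 4.1.** *If $\rho\leqslant1/2$ and every $f\in\mathcal H_\omega$ has a monotone $(\rho,\gamma)$-match, then $\omega(1)\leqslant12\gamma$.*

*Proof.* Choose $e\in X$ and $\phi\in X^*$ with $\|e\|=\|\phi\|=\langle\phi,e\rangle=1$, and let $T$ be a monotone match for $f:=-\Psi\circ\phi$. As $x_\pm\in Q$ tend to $\pm e$, the subgradients of $f$ at $x_\pm$ tend to $\mp\frac14\omega(1)\phi$. The corresponding pairs $(y_\pm,y^*_\pm)\in\operatorname{gph}T$ satisfy $\|y_+-y_-\|\leqslant3$ and $\langle\phi,y_+-y_-\rangle\geqslant1-o(1)$. Therefore

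$$0\leqslant\langle y_+^*-y_-^*,y_+-y_-\rangle\leqslant-\tfrac12\omega(1)+6\gamma+o(1).\qquad\square$$

The first estimate uses a single corrugated crease. It applies to all monotone operators, whether or not they are subdifferentials.

**Theorem 4.1.** *Let $\dim X\geqslant2$ and $0<\rho\leqslant1/2$. If every $f\in\mathcal H_\omega$ has a monotone $(\rho,\gamma)$-match, then*

$$\frac{\omega(\sqrt\rho)}{\sqrt\rho}\leqslant3\cdot10^4\,\gamma.$$

*Proof.* By Auerbach's lemma and the Hahn–Banach theorem, there is a biorthogonal system $e_1,e_2\in X$, $e_1^*,e_2^*\in X^*$ of unit vectors. Put

$$m:=\Big\lceil\frac1{4\sqrt\rho}\Big\rceil,\qquad\delta:=\frac1{4m},\qquad\beta:=\Psi(\delta),\qquad\tau:=\frac{\beta}{16\gamma}.$$

Then $\sqrt\rho/5\leqslant\delta\leqslant\min\{\sqrt\rho,1/4\}$. By (2.3) and Lemma 4.1, $\beta\leqslant\omega(1)/16\leqslant3\gamma/4$, so $\tau\leqslant3/64$. Define

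$$f:=\max\{0,f_1,\dots,f_m\},\qquad f_k(z):=4\gamma\langle e_2^*,z\rangle-\Psi\big(\langle e_1^*,z\rangle-(2k-1)\delta\big).\tag{4.1}$$

By Lemma 2.2, $f\in\mathcal H_\omega$. Let $T$ be a monotone match for $f$, and consider the following points of the open unit ball:

$$P_k:=2k\delta e_1+3\tau e_2\quad(0\leqslant k\leqslant m),\qquad R_k:=(2k-1)\delta e_1+\tau e_2\quad(1\leqslant k\leqslant m).$$

We have $f_j(P_k)\leqslant3\beta/4-\beta<0$ for all $j$, so $f=0$ near $P_k$. Also $f_k(R_k)=\beta/4$ and $f_j(R_k)<0$ for $j\neq k$, so $f=f_k$ near $R_k$. Close to $R_k$, the subgradients of $f$ are of the form $4\gamma e_2^*+\lambda e_1^*$ with $|\lambda|\leqslant\omega(1)/4\leqslant3\gamma$.

Using points of $Q$ close to $P_k$ and $R_k$, we find $(y_k,y_k^*)$ and $(z_k,z_k^*)$ in $\operatorname{gph}T$ such that

$$\|y_k-P_k\|\leqslant2\rho,\quad\|z_k-R_k\|\leqslant2\rho,\quad\|y_k^*\|\leqslant\gamma,\quad\|z_k^*\|\leqslant8\gamma,\quad\langle z_k^*,e_2\rangle\geqslant3\gamma.$$

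Now $P_k-R_k=\delta e_1+2\tau e_2$ and $P_{k-1}-R_k=-\delta e_1+2\tau e_2$. The monotonicity of $T$ therefore gives

$$\begin{aligned}0&\leqslant\delta\langle y_k^*-z_k^*,e_1\rangle-4\gamma\tau+36\gamma\rho,\\0&\leqslant-\delta\langle y_{k-1}^*-z_k^*,e_1\rangle-4\gamma\tau+36\gamma\rho.\end{aligned}$$

Adding these, we get $\beta/2-72\gamma\rho\leqslant\delta\langle y_k^*-y_{k-1}^*,e_1\rangle$. Summation over $k$ yields $m(\beta/2-72\gamma\rho)\leqslant2\gamma\delta$, and hence

$$\psi(\delta)/16\leqslant\beta/2\leqslant8\gamma\delta^2+72\gamma\rho\leqslant1808\,\gamma\delta^2.$$

It remains to note that $\psi(\delta)/\delta^2=\omega(\delta)/\delta\geqslant\omega(\sqrt\rho)/\sqrt\rho$. □

**Corollary 4.1.** *Let $\dim X\geqslant2$ and $0<\varepsilon\leqslant1$. There is a 1-Lipschitz function $f\in\mathcal H_\varepsilon$ that has no monotone $(0,1/6)$-match. In particular, there is no convex $g$ such that $f-g$ is $\frac16$-Lipschitz on the open unit ball.*

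*Proof.* Take $\omega\equiv\varepsilon$ and $\gamma=1/6$. Choose $\rho\leqslant 1/2$ so small that $\varepsilon/\sqrt\rho>3\cdot10^4\gamma$. The preceding proof used only the inequality $\omega(1)\leqslant12\gamma$, which holds here, and a match for the function (4.1). That function therefore has no monotone $(\rho,\gamma)$-match, and so no monotone $(0,\gamma)$-match. Its Lipschitz constant is at most $4\gamma+\varepsilon/4\leqslant1$. If $f-g$ were $\gamma$-Lipschitz on the open ball, the sum rule would make $\partial g$ a $(0,\gamma)$-match. □

In an infinite-dimensional space there is room to give each increment of a martingale its own crease, in its own transversal direction.

**Theorem 4.2.** *Let $X$ be infinite-dimensional and $N\geqslant2$. If every $f\in\mathcal H_\omega$ has a $(1/N,\gamma)$-match of the form $\partial g$ with $g$ convex, then*

$$V_\omega(N)\leqslant2\cdot10^5\,\gamma.$$

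*Proof.* Recall that $\omega(1)\leqslant12\gamma$ by Lemma 4.1. Fix a martingale $(M_k)_{k=0}^N$ as in Definition 2.2, having at least one nonzero increment, and put $M_k':=M_k/2$. List the pairs of distinct points that occur as values of $(M'_{k-1},M_k')$, for some $k$, in the form

$$(c_j-d_j,\ c_j+d_j),\qquad1\leqslant j\leqslant m.$$

These points lie in $\frac12\mathbb B$. Let $E$ be their finite-dimensional span, and choose $\phi_j\in X^*$ with $\|\phi_j\|=1$ and $\langle\phi_j,d_j\rangle=\|d_j\|$.

*Step 1: transversal directions.* Take an $m$-dimensional subspace $F$ of $E^\perp$ and an Auerbach basis $e_1^*,\dots,e_m^*$ of $F$. The restriction map $X\to F^*$ is a metric quotient map. So there are vectors $v_j\in X$, biorthogonal to the $e_i^*$, with $\|v_j\|\leqslant3/2$. Put $e_j:=v_j-\langle\phi_j,v_j\rangle d_j/\|d_j\|$. The vectors $e_j$ are still biorthogonal to the $e_i^*$, and

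$$\|e_j^*\|=1,\qquad e_j^*|_E=0,\qquad\|e_j\|\leqslant3,\qquad\langle\phi_j,e_j\rangle=0.$$

*Step 2: the test function.* Put $s:=42\gamma$ and $\beta_j:=\Psi(\|d_j\|)>0$, and define

$$f:=\max\{0,f_1,\dots,f_m\},\qquad f_j(z):=s\langle e_j^*,z\rangle-\Psi(\langle\phi_j,z-c_j\rangle)-\beta_j.$$

By Lemma 2.2, $f\in\mathcal H_\omega$, and its subgradients at points of $\mathbb B$ have norm at most $s+\frac14\omega(3/2)\leqslant47\gamma$.

Let $\partial g$ be a $(1/N,\gamma)$-match for $f$. Put $K:=48\gamma$ and $\eta:=2K/N$, and let

$$G(z):=\sup\big\{g(y)+\langle y^*,z-y\rangle:\ (y,y^*)\in\operatorname{gph}\partial g,\ \|y^*\|\leqslant K\big\}.$$

For $x\in Q$ there are $x^*\in\partial f(x)$ and $(y,y^*)\in\operatorname{gph}\partial g$ with $\|y-x\|\leqslant1/N$ and $\|y^*-x^*\|\leqslant\gamma$. Then $\|y^*\|\leqslant K$ and $G(y)=g(y)$. It follows that $G$ is finite, convex and $K$-Lipschitz, and that for all $z\in X$,

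$$G(z)\geqslant G(y)+\langle y^*,z-y\rangle\geqslant G(x)+\langle x^*,z-x\rangle-\gamma\|z-x\|-\eta.$$

Suppose that $\|x\|<1$ and that all subgradients of $f$ at points near $x$ take the same value $\mu$ at $e_j$. By the density of $Q$ and the continuity of $G$, we obtain

$$G(x+te_j)\geqslant G(x)+\mu t-3\gamma|t|-\eta\quad\text{for all }t\in\mathbb R.\tag{4.2}$$

*Step 3: a gain of convexity along each increment.* Fix $j$, drop it from the notation $c_j,d_j,e_j,\beta_j$, and put $\tau:=\beta/(4s)$. Since $\beta\leqslant\omega(1)/8\leqslant3\gamma/2$, we have $21\tau<1/2$. All the points used below therefore lie in the open unit ball.

For $i\neq j$ we have $f_i\leqslant-\beta_i<0$ on $E+\mathbb Re$. Moreover,

$$f_j(c)=-\beta,\qquad f_j(c+5\tau e)=\beta/4,\qquad f_j(c\pm d+7\tau e)=-\beta/4.$$

Thus (4.2) applies with $\mu=0$ at $c$ and at $c\pm d+7\tau e$. Since $\langle\phi_j,e\rangle=0$, it applies with $\mu=s$ at $c+5\tau e$. We obtain

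$$\begin{aligned}G(c+5\tau e)&\geqslant G(c)-15\gamma\tau-\eta,\\G(c+7\tau e)&\geqslant G(c+5\tau e)+2s\tau-6\gamma\tau-\eta,\\G(c\pm d)&\geqslant G(c\pm d+7\tau e)-21\gamma\tau-\eta.\end{aligned}$$

By convexity, the mean of the two values $G(c\pm d+7\tau e)$ is at least $G(c+7\tau e)$. Since $2s\tau-42\gamma\tau=\beta/4$, the three inequalities and (2.3) give

$$\frac{G(c-d)+G(c+d)}2-G(c)\geqslant\frac\beta4-3\eta\geqslant\frac{\psi(\|d\|)}{32}-3\eta.\tag{4.3}$$

*Step 4: summation.* Apply (4.3) to the values of $(M'_{k-1},M'_k)$, for which $d=(M_k-M_{k-1})/4$. The inequality is trivially true when $d=0$. By (2.1), $\psi(\|d\|)\geqslant\psi(\|M_k-M_{k-1}\|)/16$. The conditional Jensen inequality gives

$$\mathbb E\,G\big(\tfrac12(M'_{k-1}+M'_k)\big)\geqslant\mathbb E\,G(M'_{k-1}).$$

Taking expectations in (4.3), we therefore find

$$\frac1{512}\,\mathbb E\,\psi(\|M_k-M_{k-1}\|)\leqslant\frac12\big(\mathbb E\,G(M_k')-\mathbb E\,G(M'_{k-1})\big)+3\eta.$$

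Since $G$ is $K$-Lipschitz and $\|M_N'-M_0'\|\leqslant1$, the sum of the right-hand sides over $k$ is at most $K/2+3N\eta=312\gamma$. The martingale was arbitrary, so $V_\omega(N)\leqslant512\cdot312\,\gamma\leqslant2\cdot10^5\gamma$. □

## 5. *Sharp rates and a characterization of superreflexivity*

We first record an estimate for $V_\omega$. Suppose that, for some $q\geqslant2$, all $\mathbb B$-valued martingales satisfy

$$\sum_k\mathbb E\|M_k-M_{k-1}\|^q\leqslant C.\tag{5.1}$$

By (2.1), $\psi(t)\leqslant\psi(\delta)\big(1+(t/\delta)^q\big)$ for all $t\geqslant0$ and $\delta>0$. The choice $\delta=N^{-1/q}$ gives

$$V_\omega(N)\leqslant(1+C)\,N\psi(N^{-1/q}).\tag{5.2}$$

In a Hilbert space, (5.1) holds with $q=2$ and $C=1$ by orthogonality. By John's theorem, it then holds with $q=2$ and $C=n$ in every $n$-dimensional space.

**Theorem 5.1.** *Let $\dim X\geqslant2$, let $\omega$ be a modulus and let $N\geqslant2$. Then*

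$$c\,V_\omega(N)\leqslant\Gamma_\omega(1/N)\leqslant8\,V_\omega(N).$$

*Here $1/c=2\cdot10^5$ if $X$ is infinite-dimensional, and $1/c=3\cdot10^4(n+1)$ if $\dim X=n$.*

*Proof.* The upper estimate is Theorem 3.1(a). In infinite dimension the lower estimate is Theorem 4.2. In dimension $n$, Theorem 4.1 gives $N\psi(N^{-1/2})\leqslant3\cdot10^4\,\Gamma_\omega(1/N)$, and (5.2) applies with $q=2$ and $C=n$. □

To compute rates we use two classical results.

- By Pisier [**14**], $X$ is superreflexive if and only if it has an equivalent norm whose modulus of convexity is of power type $q$ for some $q\in[2,\infty[$. Such a norm implies (5.1).
- By James [**8**], if $X$ is not superreflexive, there is $\theta>0$ such that $\mathbb B$ contains dyadic martingales of every length with all increments of norm at least $\theta$.

**Corollary 5.1.** *The following estimates hold for $0<\rho\leqslant1/2$, with constants independent of $\rho$ and $\omega$.*

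(a) *If $\dim X\geqslant2$ and $X$ is a Hilbert space or is finite-dimensional, then $\Gamma_\omega(\rho)\asymp\rho^{-1}\psi(\rho^{1/2})$. For Hilbert spaces the constants are absolute.*

(b) *If $X$ is an infinite-dimensional $L^p$ space, $1<p<\infty$, and $q=\max\{p,2\}$, then $\Gamma_\omega(\rho)\asymp\rho^{-1}\psi(\rho^{1/q})$.*

(c) *If $X$ is not superreflexive, then $\Gamma_\omega(\rho)\asymp\rho^{-1}\psi(1)$.*

*Proof.* By the monotonicity of $\Gamma_\omega$ and (2.1), it suffices to treat $\rho=1/N$. The upper estimates follow from Theorem 3.1, together with (5.2) or the bound $V_\omega(N)\leqslant N\psi(2)$. In (b) we use that the modulus of convexity of $L^p$ is of power type $q$.

The lower estimate in (a), and in (b) for $p\leqslant2$, is Theorem 4.1. For $p>2$, take disjointly supported unit vectors $e_i$ and independent random signs $\epsilon_i$. The martingale $M_k=N^{-1/p}\sum_{i\leqslant k}\epsilon_ie_i$ shows that $V_\omega(N)\geqslant N\psi(N^{-1/p})$. In (c), James's theorem gives $V_\omega(N)\geqslant N\psi(\theta)$. In these last two cases we conclude by Theorem 5.1. □

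We finally require the two errors to be equal. Let $r_X(\varepsilon)$ be the infimum of the $r>0$ such that every $f\in\mathcal H_\varepsilon$ satisfies (1.3) with $\rho=\gamma=r$ for some convex $g$. Let $q_X\in[2,\infty]$ be the infimum of the power types of the moduli of convexity of equivalent norms on $X$. We read $q/(2q-1)$ as $1/2$ when $q=\infty$.

**Theorem 5.2.** *Let $\dim X\geqslant2$. The following hold as $\varepsilon\to0$.*

(a) *In cases* (a), (b) *and* (c) *of Corollary* 5.1, *$r_X(\varepsilon)$ has exact order $\varepsilon^{2/3}$, $\varepsilon^{q/(2q-1)}$ and $\varepsilon^{1/2}$, respectively.*

(b) *The space $X$ is superreflexive if and only if $r_X(\varepsilon)=o(\varepsilon^{1/2})$.*

(c) *One has*

$$\sup\{\theta:\ r_X(\varepsilon)=O(\varepsilon^\theta)\}=\frac{q_X}{2q_X-1}.$$

*Proof.* Since $\Gamma_\varepsilon=\varepsilon\Gamma_1$, we have $r_X(\varepsilon)\leqslant\rho$ when $\varepsilon\Gamma_1(\rho)<\rho$, and $r_X(\varepsilon)\geqslant\rho$ when $\varepsilon\Gamma_1(\rho)>\rho$. Hence, for $q\in[2,\infty]$,

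$$\Gamma_1(\rho)=O(\rho^{1/q-1})\quad\Longleftrightarrow\quad r_X(\varepsilon)=O(\varepsilon^{q/(2q-1)}).\tag{5.3}$$

Likewise, a lower bound of the order shown on the left gives one of the order shown on the right. With Corollary 5.1 this proves (a). With Theorem 3.1, (5.2) and Pisier's theorem it also proves (b) and the inequality $\geqslant$ in (c).

For the reverse inequality, suppose that $r_X(\varepsilon)=O(\varepsilon^\theta)$ with $\theta>1/2$. Theorem 4.1 forces $\theta\leqslant2/3$, so $\theta=q/(2q-1)$ for some $q\in[2,\infty[$. By (5.3) and Theorem 5.1, there is $C\geqslant1$ such that $V_1(N)\leqslant CN^{1-1/q}$ for all $N$. We show that $q_X\leqslant q'$ for every $q'>q$, by the usual summation over scales.

For $j\geqslant0$ put $t_j:=2^{-j}$, and apply Lemma 3.1 with $\omega\equiv1$ and $N=\lceil(16C/t_j)^q\rceil$. The error $\eta$ in that lemma then satisfies $2\eta\leqslant t_j/2$. We obtain a concave function $\ell_j$ with Lipschitz constant $O(t_j^{1-q})$. By (3.1) and the bounds $v\leqslant\ell_j\leqslant v+\eta$,

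$$\ell_j(x)-\tfrac12\big(\ell_j(x+d)+\ell_j(x-d)\big)\geqslant\|d\|-t_j/2\quad\text{whenever }x\pm d\in\mathbb B.$$

Since $\sum_jt_j^{q'-q}<\infty$, the function

$$\Phi(x):=\sum_{j\geqslant0}t_j^{q'-1}\big(2\ell_j(0)-\ell_j(x)-\ell_j(-x)\big)$$

is even, convex and $L$-Lipschitz for some $L$, and $\Phi(0)=0$. Every term is convex. Keeping only the term with $t_j\leqslant\|d\|<2t_j$, we get, with $\kappa:=2^{-q'}$,

$$\tfrac12\big(\Phi(x+d)+\Phi(x-d)\big)-\Phi(x)\geqslant\kappa\|d\|^{q'}\quad\text{whenever }x\pm d\in\mathbb B.\tag{5.4}$$

In particular $\Phi\geqslant\kappa$ on the unit sphere. So $D:=\{\Phi\leqslant\kappa/2\}$ is a closed, convex, symmetric neighbourhood of $0$ contained in $\mathbb B$. If $x\pm d\in D$, then by (5.4) the set $D$ contains the ball with centre $x$ and radius $\kappa\|d\|^{q'}/L$. Thus the gauge of $D$ is an equivalent norm with modulus of convexity of power type $q'$. It follows that $q_X\leqslant q$, that is, $\theta\leqslant q_X/(2q_X-1)$. □

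**Remark 5.1.** We do not know whether the constant $c$ in Theorem 5.1 can be taken absolute for all norms in finite dimension. Nor do we know whether Theorem 4.2 remains true for arbitrary monotone matches, as Theorem 4.1 does.
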